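# On the Sample Cost of Learning Eigen-Basis Functions with Ensembles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lyle, Rowland, Ostrovski and Dabney (2021) showed that expected temporal difference (TD) updates on an ensemble of fixed random heads align a reward-free representation with the leading eigenvectors of the transition matrix. We determine how much of this effect survives when transitions are sampled. For every non-increasing schedule of small step sizes, we find the alignment error up to constant factors. After $N$ samples it is at least of order $N^{-\theta/2}$, where $\theta<1$ is a relative eigengap. This exponent is exact for two features, and asymptotically exact in general as the number of heads grows. The infinite-head limit instead attains $N^{-1/2}$. On a three-state chain with eigengap $\delta$, a finite ensemble needs exponentially many samples in $1/\delta$ to reach a fixed accuracy, while whitening its heads reduces the cost to $O(\delta^{-2})$.

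## 1 Introduction

Ensembles of value predictions are a common auxiliary task in deep reinforcement learning. Lyle et al. (2021) explain their effect through learning dynamics: even without rewards, TD learning rotates the span of the features towards the leading eigenvectors of the transition matrix, which they call *eigen-basis functions* (EBFs). Their analysis uses expected updates and, for the most part, infinitely many heads. They name sample-based learning as a direction for further work. Does the rotation still occur when transitions are sampled? How many samples does it take? Is a large ensemble close to an infinite one?

We answer these questions in their model, changing only expected updates to sampled ones. The obstacle is a race between signal and noise. Without rewards, every EBF decays relative to the constant function, and the later EBFs decay fastest. Sampling keeps injecting noise in proportion to the constant component. If all features learn at exactly the same rate from the same data, this noise moves them together and barely affects their span. Any finite set of Gaussian heads breaks that symmetry, and the noise can then replace an EBF before it has separated from the next one.

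We turn this picture into a two-sided estimate that holds schedule by schedule. Optimising the estimate gives the rates in Table 1. We then show that adding heads does not remove the exponential cost, and identify what is learnt in place of the EBFs.

| Ensemble | Best error after $N$ steps | Cost of a fixed accuracy on the three-state chain |
|---|---|---|
| Infinite or whitened, shared data | $O(N^{-1/2})$ | $N=O(\delta^{-2})$ |
| $M$ Gaussian heads, shared data | $\Omega(N^{-\theta/2})$; the best exponent tends to $\theta/2$ as $M\to\infty$ | $NM>2^{1/\delta}$ |
| $K$ independent runs of TD(0) | $\Theta(N^{-\theta/2})$ | $N>2^{1/\delta}$ |

*Table 1: Summary for $K$ features, with $\theta=(\lambda_K-\lambda_{K+1})/(1-\lambda_{K+1})$. The step-size conditions are stated in Section 4.*

## 2 Background

### 2.1 Ensembles and eigen-basis functions

Fix a policy on $S$ states with transition matrix $P$, a discount $\gamma\in(0,1)$, and zero reward. A representation $\Phi\in\mathbb R^{S\times K}$ and fixed heads $w^1,\dots,w^M\in\mathbb R^K$ give predictions $\Phi w^m$. Expected TD updates follow the flow

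$$\partial_t\Phi_t=-(I-\gamma P)\Phi_tW,\qquad W=\sum_m w^m(w^m)^\top .$$

*Gaussian heads* are independent $N(0,I/M)$ vectors, so $W\to I$ as $M\to\infty$.

**Assumption 2.1.** $P$ is irreducible and real-diagonalisable, with eigenvalues $1=\lambda_1>\lambda_2\ge\dots\ge\lambda_S$. Moreover $2\le K<S$ and $\delta:=\lambda_K-\lambda_{K+1}>0$.

We order eigenvalues by signed value, which is what determines decay under the flow. Let $U$ have the right eigenvectors $U_1=\mathbf 1,U_2,\dots,U_S$ as columns, and let $u_i^\top$ be the rows of $U^{-1}$. Thus $u_1$ is the stationary distribution. Write $\langle\cdot\rangle$ for column span and $d$ for Grassmann distance, the Euclidean norm of the vector of principal angles. Corollary 4.2 of Lyle et al. (2021) states that $d(\langle\Phi_t\rangle,\langle U_{1:K}\rangle)\to0$ for almost every initialisation.

### 2.2 Sampled updates

Draw independent transitions $(X_n,Y_n)$, with $X_n$ uniform and $Y_n\sim P(\cdot\mid X_n)$. Semi-gradient TD on all heads gives

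$$\Phi_n=\Phi_{n-1}-\alpha_nB_n\Phi_{n-1}W,\qquad B_n=e_{X_n}(e_{X_n}-\gamma e_{Y_n})^\top .$$

Since $\mathbb EB_n=(I-\gamma P)/S$, this is the sampled version of the flow. The entries of $\Phi_0$ are independent standard Gaussians. We study

$$d_N=d(\langle\Phi_N\rangle,\langle U_{1:K}\rangle).$$

A *schedule* is a deterministic sequence $\alpha_1\ge\dots\ge\alpha_N>0$. It may be tuned to $P$, $N$ and the heads.

Suppose $W$ has eigenvalues $0<\mu_1\le\dots\le\mu_K$. Rotating to its eigenbasis preserves the span and the law of $\Phi_0$. The columns then evolve as

$$V^k_n=(I-\mu_k\alpha_nB^k_n)V^k_{n-1},\tag{1}$$

with $B_n^k=B_n$. We consider three cases of (1).

- **Whitened ensemble:** $B^k_n=B_n$ and every $\mu_k=1$. This is the infinite-head limit. It is also obtained by replacing each $w^m$ with $W^{-1/2}w^m$.
- **Shared ensemble:** $B^k_n=B_n$ and the $\mu_k$ are distinct. This holds almost surely for any finite number $M\ge K$ of Gaussian heads.
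- **Independent ensemble:** each column draws its own independent transitions, and the $\mu_k$ are arbitrary. Equal $\mu_k$ give $K$ separate runs of tabular TD(0).

Let $\kappa$ bound $\|U\|$, $\|U^{-1}\|$, $(1-\lambda_2)^{-1}$ and $\max_x u_1(x)^{-1}$. Constants may depend on $S,K,\gamma,\kappa$, the failure probability $\eta\in(0,1)$ and, unless stated otherwise, the $\mu_k$. **They never depend on $\delta$, $N$ or the schedule.** We write $\asymp$ for equality up to such constants, and set

$$g_i=\frac{\gamma(1-\lambda_i)}{S},\qquad \theta=\frac{\lambda_K-\lambda_{K+1}}{1-\lambda_{K+1}}=1-\frac{g_K}{g_{K+1}}\in(0,1).$$

## 3 Learning dynamics under sampling

### 3.1 Warm-up: Whitened heads

With $W=I$ the update multiplies $\Phi$ on the left, as in Oja's algorithm, and the usual rate follows. Proofs of all results are in Appendix B.

**Proposition 3.1.** For the whitened ensemble and every $\eta$, there is $C$ such that for each $N\ge C\delta^{-2}$ some schedule satisfies $\sum_n\alpha_n^2\le C/(\delta\sqrt N)$ and

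$$\mathbb P\big(d_N\le C/(\delta\sqrt N)\big)\ge1-\eta .$$

### 3.2 Finitely many heads

Let $T_n=\sum_{j>n}\alpha_j$ be the learning time remaining after step $n$, and define

$$\sigma(z)^2=e^{-2zT_0}+\sum_{n=1}^N\alpha_n^2e^{-2zT_n}.$$

For a component that decays at rate $z$, the first term is what remains of the initialisation, and the sum is what remains of the noise. Put $\sigma_{1k}=1$ and $\sigma_{ik}=\sigma(\mu_kg_i)$ for $i\ge2$. For a set $I$ of $K$ indices, let

$$\Pi(I)=\max_{p:[K]\to I\text{ bijective}}\ \prod_k\sigma_{p(k),k}.$$

With $J=\{1,\dots,K\}$ and $J'=\{1,\dots,K-1,K+1\}$, the *alignment ratio* of the schedule is

$$\rho=\Pi(J')/\Pi(J).$$

For small step sizes this equals $\sigma(\mu_1g_{K+1})/\sigma(\mu_1g_K)$ whenever $K=2$ or the $\mu_k$ are equal.

**Theorem 3.2.** For a shared or independent ensemble and every $\eta$, there are $\bar\alpha,C>0$ such that every schedule with $\alpha_1\le\bar\alpha$ satisfies

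$$\mathbb P(\rho/C\le d_N\le C\rho)\ge1-\eta .$$

For example, take $K=2$ and $\alpha_n=a/(n+n_0)$ with $n_0$ large and fixed. Then $\sigma(z)^2$ has order $N^{-2az}\sum_{n\le N}n^{2az-2}$. Hence $\rho\to0$ exactly when $a\mu_1g_2\le1/2$. For larger $a$ the ensemble does not align, although the step sizes satisfy the Robbins–Monro conditions.

> **Key insight.** The ratio $\rho$ is small only when the $K$th EBF dominates the next one in the presence of noise. Small step sizes alone do not achieve this, because they reduce the noise in both components by the same factor.

## 4 Limits on alignment

### 4.1 The best schedule

**Theorem 4.1.** For a shared or independent ensemble and every $\eta$, there are $\bar\alpha,c,C>0$ with the following properties.

1. For every $N$ and every schedule with $\alpha_1\le\bar\alpha$,
$$\mathbb P\big(d_N\ge cN^{-\theta/2}\big)\ge1-\eta .$$
2. For $N\ge C$, the schedule $\alpha_n=\big[\mu_{K-1}g_{K+1}(n+\lceil\sqrt N\rceil)\big]^{-1}$ has $\alpha_1\le\bar\alpha$ and
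$$\mathbb P\big(d_N\le CN^{-\theta\mu_1/(2\mu_{K-1})}\big)\ge1-\eta .$$

The bounds match up to constants when $K=2$, and for independent runs of TD(0) with any $K$. For Gaussian heads, $\mu_1/\mu_{K-1}\to1$ in probability as $M\to\infty$. The best exponent therefore tends to $\theta/2$, whereas the limiting ensemble attains $1/2$.

### 4.2 Adding heads

The constants in Theorem 4.1 depend on the heads, which leaves open whether a moderately large ensemble behaves like an infinite one at practical sample sizes. The next result rules this out for two features.

**Theorem 4.2.** Let $K=2$, and use $M\ge2$ Gaussian heads with shared data. For every $\eta$ there are $c,\bar h>0$, independent of $M$ and of the heads, such that the following holds. If $NM\le2^{1/\theta}$, then every schedule with $\sum_n\alpha_n^2\le\bar h$ satisfies

$$\mathbb P(d_N\ge c)\ge1-\eta .$$

The schedule of Proposition 3.1 meets this condition on $\sum_n\alpha_n^2$ once $N$ is a large enough multiple of $\delta^{-2}$. The two results thus compare ensembles within the same class of schedules.

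### 4.3 What is learnt instead

**Corollary 4.3.** Let $P$ be symmetric, and run a shared or independent ensemble with constant step size $\alpha$. If $\alpha\to0$ and $\alpha N/\log(1/\alpha)\to\infty$, then $\langle\Phi_N\rangle$ converges in distribution to

$$\langle\mathbf 1,H_1,\dots,H_{K-1}\rangle,\qquad H_j\ \text{independent } N\big(0,(I-P)^+\big),$$

where $+$ denotes the pseudoinverse.

The $H_j$ are Gaussian free fields of the chain. Their law depends on neither the heads nor the discount. The sampled ensemble thus resembles the random cumulant task of Lyle et al. (2021), whose features are also Gaussian fields, there with covariance $(I-\gamma P)^{-2}$ for isotropic cumulants.

> **Key insight.** Under sampling, the infinite-head limit is singular. To inherit its rate, whiten the heads and train them all on the same transitions.

## 5 Examples

**A three-state chain.** For $0<\delta\le1/2$, let

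$$P=\frac13\begin{pmatrix}1&1&1\\1&1&1\\1&1&1\end{pmatrix}+\frac\delta2\begin{pmatrix}1&0&-1\\0&0&0\\-1&0&1\end{pmatrix},\qquad K=2 .$$

The eigenvalues are $1,\delta,0$, so the spectral assumption of Lyle et al. (2021) also holds. Here $\theta=\delta$, and $\kappa$ is bounded uniformly in $\delta$.

By Theorem 4.2, there is an accuracy $c>0$, independent of $\delta$, that Gaussian heads miss with probability at least $0.99$ unless $NM>2^{1/\delta}$. By Theorem 4.1, independent runs need $N>2^{1/\delta}$ for a similarly fixed accuracy. By Proposition 3.1, two whitened heads reach either accuracy with $O(\delta^{-2})$ samples.

**A random walk.** The simple random walk on a path, holding at the ends, has $\lambda_i=\cos(\pi(i-1)/S)$. By concavity of the sine,

$$\theta=1-\frac{\sin^2(\pi(K-1)/2S)}{\sin^2(\pi K/2S)}\le1-\Big(\frac{K-1}K\Big)^2\le\frac2K .$$

Learning $K$ EBFs to accuracy $\varepsilon$ with a shared or independent ensemble therefore takes $\Omega(\varepsilon^{-K})$ steps as $\varepsilon\to0$. Whitened heads take $O(\varepsilon^{-2})$.

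## 6 Related work

The model and the alignment criterion are due to Lyle et al. (2021). Le Lan et al. (2023) and Tang and Munos (2023) extend the spectral picture to trained heads, again through expected dynamics. Li et al. (2026) give finite-sample guarantees for feature acquisition by neural TD on a constructed family of problems with rewards. Amortila et al. (2020) and Bordelon et al. (2023) study the effect of sampling on value estimates. We know of no earlier lower bound on the samples needed for EBF alignment.

Proposition 3.1 is a non-symmetric variant of known results on Oja's algorithm (Oja and Karhunen, 1985; Allen-Zhu and Li, 2017; Huang et al., 2021), and we include it as a baseline. Determinants were used to analyse such rank-one updates by De Sa et al. (2015). These analyses apply the same matrix to every column, which finite Gaussian ensembles do not.

That simultaneous iteration without orthogonalisation loses subdominant directions to error is classical in numerical linear algebra (Golub and Van Loan, 2013). The threshold $1/2$ after Theorem 3.2 parallels the distinction between small and large Pólya urns (Janson, 2004). A related threshold appears in streaming PCA (Balsubramani et al., 2013). Our contribution is the schedule-by-schedule estimate for the span, its optimisation, and the resulting exponential separation.

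## 7 Conclusion

Sampling limits the ensemble result of Lyle et al. (2021) to the rate $N^{-\theta/2}$, and whitening the heads restores the rate $N^{-1/2}$.

Our lower bounds concern the last iterate, with fixed heads, uniformly sampled states, and small non-increasing step sizes. We do not treat adaptive or increasing step sizes. Two further questions remain for $K\ge3$: the exact exponent between the two bounds of Theorem 4.1 when the $\mu_k$ differ, and a bound uniform in $M$ as in Theorem 4.2.

## Appendix A: Additional results

The rates $\mu_kg_i$ with $i\ge2$ lie in a fixed compact subinterval of $(0,\infty)$. The letter $z$ denotes a number in that interval.

We often argue along a sequence of instances with common $S,K,\gamma,\kappa$ and with $\alpha_1\to0$. The chain, the schedule and $N$ may all vary along the sequence. The symbols $O_{\mathbb P}$ and $o_{\mathbb P}$ refer to such a sequence.

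For a set $I$ of $K$ indices, let $D_I$ be the minor of $U^{-1}\Phi$ on the rows $I$.

**Lemma A.1.** If $D_J\ne0$, then
$$d(\langle\Phi\rangle,\langle U_{1:K}\rangle)\asymp\min\Big\{1,\max_{|I\setminus J|=1}|D_I/D_J|\Big\}.$$

*Proof.* The span of $U^{-1}\Phi$ is the graph of a matrix $Z$ over the first $K$ coordinates. By Cramer's rule, the entries of $Z$ are the ratios $\pm D_I/D_J$ with $|I\setminus J|=1$. The largest principal angle between this graph and the coordinate subspace has tangent $\|Z\|$. Its sine is the largest distance from a unit vector of the graph to that subspace, so applying $U$ changes the sine by a factor of at most $\kappa^2$. Finally, $d$ is within a factor $\sqrt K$ of the largest angle. ∎

For a non-decreasing function $q:[0,\infty)\to(0,1]$, put
$$\sigma_q(z)^2=e^{-2zT_0}+\sum_n\alpha_n^2q(T_n)^2e^{-2zT_n}.$$
The choice $q\equiv1$ gives $\sigma$.

**Lemma A.2.** For sufficiently small $\alpha_1$:

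**(a)** $(1+z^2N)^{-1/2}\le\sigma(z)\le1$.

**(b)** If $(1-\theta)z$ also lies in the interval, then $\sigma_q(z)/\sigma_q((1-\theta)z)\ge\sigma_q(z)^\theta/\sqrt2$.

**(c)** $\max_n\alpha_n^2q(T_n)^2e^{-2zT_n}\le C\alpha_1\sigma_q(z)^2$.

**(d)** If $z_1,\dots,z_K$ are separated by a fixed positive amount and $F(T)=\sum_kb_ke^{-z_kT}$, then
$$\sum_kb_k^2e^{-2z_kT_0}+\sum_n\alpha_n^2F(T_n)^2\ge c\sum_kb_k^2\sigma(z_k)^2 .$$

*Proof.* (a) Appending a step $\alpha$ maps $\sigma^2$ to $e^{-2z\alpha}\sigma^2+\alpha^2$. For small $\alpha$ this preserves $\sigma^2\le1$. Telescoping and Cauchy–Schwarz give
$$1=e^{-zT_0}+\sum_n(e^{-zT_n}-e^{-zT_{n-1}})\le e^{-zT_0}+z\sum_n\alpha_ne^{-zT_n}\le\sigma(z)\sqrt{1+z^2N}.$$

(b) Define $t\ge0$ by $e^{-zt}=\sigma_q(z)$. Consider the terms of $\sigma_q((1-\theta)z)^2$, counting the initial term as $n=0$. Those with $T_n\le t$ sum to at most $e^{2\theta zt}\sigma_q(z)^2$. Those with $T_n>t$ sum to at most $e^{-2(1-\theta)zt}$, by (a) applied to an initial segment of the schedule. Both bounds equal $\sigma_q(z)^{2(1-\theta)}$.

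(c) Let $j=\lfloor1/\alpha_1\rfloor$. If $n\ge j$, each of the $j$ indices $l\in(n-j,n]$ has $\alpha_l\ge\alpha_n$ and $T_n\le T_l\le T_n+1$. Each therefore contributes at least $e^{-2z}$ times the $n$th term. If $n<j$, then $T_0\le T_n+1$, so the $n$th term is at most $\alpha_1^2e^{2z}e^{-2zT_0}$.

(d) Write $E_j=\sum_kb_k^2e^{-2z_kT_j}$. We claim that for each $j\ge1$,
$$E_0+\sum_{n\le j}\alpha_nF(T_n)^2\ge cE_j\ge c'\sum_kb_k^2\sum_{n\le j}\alpha_ne^{-2z_kT_n}.\tag{2}$$
The second inequality follows by comparing the sum with an integral. The first is immediate if $T_0-T_j<1$. Otherwise, linear independence of the exponentials and compactness give $\int_{T_j}^{T_j+1}F^2\ge cE_j$. On $[T_j,\infty)$ we have $|(F^2)'|\le CE_j$. The Riemann sum in (2) is therefore at least $(c-C\alpha_1)E_j$, which proves the claim.

Multiply (2) by $\alpha_j-\alpha_{j+1}\ge0$, with $\alpha_{N+1}=0$, and sum over $j$. The inner weights $\alpha_n$ become $\alpha_n^2$, and $E_0$ receives weight $\alpha_1\le1$. This proves (d). ∎

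We next study one column of (1), with rate $\mu$. For small steps the update matrices are invertible, so $u_1^\top V_n\ne0$ almost surely. Write
$$y_n=\frac{V_n}{u_1^\top V_n}=\mathbf 1+\sum_{i\ge2}x_{n,i}U_i .$$
With $a=\mu\alpha_n$ and $y=y_{n-1}$, direct calculation gives
$$y_n=y-a\,\frac{B_ny-(u_1^\top B_ny)y}{1-a\,u_1^\top B_ny}.$$
For fixed $y$ with $u_1^\top y=1$, the numerator has mean $\gamma(I-P)y/S$. Setting $G=\operatorname{diag}(g_2,\dots,g_S)$ and expanding in $a$, we obtain
$$x_n=e^{-aG}x_{n-1}-a\,\xi_n(x_{n-1})+a^2R_n(x_{n-1},a).\tag{3}$$
Here $\xi_n$ and $R_n$ depend only on the $n$th transition, and $\mathbb E\xi_n(x)=0$ for each $x$. On any ball $|x|\le L$, for small $a$, both are uniformly bounded and Lipschitz in their arguments. Moreover,
$$\xi_{n,i}(0)=(1-\gamma)u_i(X_n),\qquad \operatorname{Cov}\xi_n(0)=\frac{(1-\gamma)^2}{S}\,(u_i^\top u_j)_{i,j\ge2}\succeq cI .$$
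Define the linearised endpoint
$$\bar x_N=e^{-\mu T_0G}x_0-\mu\sum_n\alpha_ne^{-\mu T_nG}\xi_n(0).$$

The *truncated* version of (3) evaluates $\xi_n$ and $R_n$ at the projection of $x_{n-1}$ onto the ball of radius $L$. Gaussian initialisation makes $x_0$ tight. It therefore suffices to prove limits in probability conditionally on $x_0$, uniformly over $|x_0|\le L-1$, for each fixed $L$.

**Lemma A.3.** Suppose $h=\sum_n\alpha_n^2\to0$ and $|x_0|\le L-1$. Let $z=\mu g_i$. The truncated process has the following properties.

**(a)** $\mathbb E\max_n|x_n-e^{-\mu(T_0-T_n)G}x_0|^2\le Ch$. In particular, it agrees with the original process with probability $1-O(h)$.

**(b)** For deterministic coefficients with $|c_n|\le C\alpha_nq(T_n)e^{-zT_n}$,
$$\sum_nc_n\big(\xi_{n,i}(x_{n-1})-\xi_{n,i}(0)\big)=o_{\mathbb P}(\sigma_q(z)).$$

**(c)** $x_{N,i}-\bar x_{N,i}=o_{\mathbb P}(\sigma(z))$.

*Proof.* (a) Unroll (3). The remainder terms total $O(h)$. In each coordinate, the noise terms carry weights in $[0,1]$ that increase with the step index. Summation by parts bounds their sum by twice the running maximum of the absolute value of the martingale $\sum_j\mu\alpha_j\xi_{j,i}(x_{j-1})$. Doob's inequality gives the estimate. Leaving the ball requires a deviation of at least $1$.

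(b) The summands are martingale differences. By (a) and the Lipschitz property, the second moment of the sum is at most
$$C\sum_n\alpha_n^2q(T_n)^2e^{-2zT_n}\big(e^{-2\mu g_2(T_0-T_{n-1})}+h\big).$$
Fix $t>0$. Terms with $T_0-T_{n-1}\ge t$ contribute at most $C(e^{-2\mu g_2t}+h)\sigma_q(z)^2$. The others contribute at most $Che^{2z(t+1)}e^{-2zT_0}$. Let $h\to0$ and then $t\to\infty$.

(c) Apply (b) with $q\equiv1$. By Cauchy–Schwarz, the remainder terms are at most $C\sum_n\alpha_n^2e^{-zT_n}\le C\sqrt h\,\sigma(z)$. ∎

**Lemma A.4.** With Gaussian initialisation and only $\alpha_1\to0$, we still have $x_{N,i}-\bar x_{N,i}=o_{\mathbb P}(\sigma(z))$ for $z=\mu g_i$.

*Proof.* Put $h=\sqrt{\alpha_1}$. If $\sum_n\alpha_n^2\le3h$, use Lemma A.3. Otherwise the schedule has disjoint initial and final blocks, each with sum of squares in $[h,3h/2]$. Each block has total step size at least $h/\alpha_1=1/h$.

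Lemma A.3(a) shows that $x\to0$ in probability at the end of the initial block. With probability tending to one, all entries of $V$ then have the same sign. The matrices $I-\mu\alpha_nB_n$ are non-negative with positive diagonal, so this property persists. If the final block begins after step $n_1$, then on this event $y_{n_1}\ge0$ and $u_1^\top y_{n_1}=1$. Hence $|x_{n_1}|\le C$.

Steps of the final block with $T_n\ge T_{n_1}-1/(2h)$ have sum of squares at most $\alpha_1/(2h)=h/2$. The other steps of that block therefore give
$$\sigma(z)^2\ge\tfrac h2e^{z/h}e^{-2zT_{n_1}},\qquad\text{so that}\qquad e^{-zT_{n_1}}=o(\sigma(z)).$$
Apply Lemma A.3(c) to the final block, conditionally on its past. This yields
$$x_{N,i}-\bar x_{N,i}=e^{-zT_{n_1}}(x_{n_1,i}-\bar x_{n_1,i})+o_{\mathbb P}(\sigma(z)),$$
where $\bar x_{n_1}$ is the linearised endpoint of the first $n_1$ steps. It is $O_{\mathbb P}(1)$ by Lemma A.2(a), which completes the proof. ∎

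**Lemma A.5.** Consider a shared or independent ensemble with $\alpha_1\to0$. The array $\zeta_{ik}=x^k_{N,i}/\sigma_{ik}$, for $2\le i\le S$ and $k\le K$, converges along a subsequence to an absolutely continuous law.

*Proof.* By Lemma A.4, we may replace $x^k_N$ by $\bar x^k_N$. Pass to a subsequence on which $U$, the ratios $e^{-\mu_kg_iT_0}/\sigma_{ik}$, and the covariance of the normalised noise sums all converge. The noise summands are centred and independent across $n$. After normalisation they are uniformly $o(1)$, by Lemma A.2(c). The Lindeberg–Feller theorem gives a Gaussian limit for the noise, independent of the initialisation.

Condition on the values $t_k=u_1^\top V_0^k$. The vectors $x_0^k$ are then independent Gaussians with covariances at least $ct_k^{-2}I$. For shared data, any linear form $\sum_{i,k}b_{ik}\bar x^k_{N,i}$ has conditional variance at least
$$c(t)\sum_i\Big[\sum_kb_{ik}^2e^{-2\mu_kg_iT_0}+\sum_n\alpha_n^2\Big(\sum_kb_{ik}\mu_ke^{-\mu_kg_iT_n}\Big)^2\Big].$$
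For each $i$, the rates $\mu_kg_i$ are separated. By Lemma A.2(d), this variance is at least $c'(t)\sum_{i,k}b_{ik}^2\sigma_{ik}^2$, with $c'(t)>0$. For independent data there are no cross terms between columns, and the same bound is immediate.

The bound passes to the limit. The limiting array is therefore a non-degenerate Gaussian conditionally on $t$, and so is absolutely continuous. ∎

## Appendix B: Proofs

### Proof of Proposition 3.1

Since $B_n$ has rank one, every minor of $U^{-1}(I-\alpha B_n)\Phi$ is affine in $\alpha$. The vector $D_n$ of all $K\times K$ minors thus satisfies $D_n=(I-\alpha_n\widehat B_n)D_{n-1}$, where $\widehat B_n$ is bounded and linear in $B_n$. Its mean is diagonal, with entries $\beta_I=\sum_{i\in I}(1-\gamma\lambda_i)/S$. For $I\ne J$ we have $\beta_I-\beta_J\ge g:=\gamma\delta/S$.

Set $\nu=1/(\delta\sqrt N)$, $n_0=\lceil\sqrt N/\delta\rceil$ and $\alpha_n=1/(g(n+n_0))$. Then $\sum_n\alpha_n^2\le C\nu$, which we may assume is small. The normalised vector $\widetilde D_n=D_n/\prod_{j\le n}(1-\alpha_j\beta_J)$ obeys
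$$\widetilde D_{n,I}=r_{n,I}\widetilde D_{n-1,I}+\chi_{n,I}.$$
Here $r_{n,J}=1$, and $0\le r_{n,I}\le1-g\alpha_n$ for $I\neq J$. The $\chi_{n,I}$ are martingale differences bounded by $C\alpha_n|\widetilde D_{n-1}|$.

Conditionally on $D_0$, it follows that $\mathbb E|\widetilde D_n|^2\le C|D_0|^2$. Since $\prod_{j>n}(1-g\alpha_j)=(n+n_0)/(N+n_0)$, we obtain
$$\mathbb E(\widetilde D_{N,J}-D_{0,J})^2\le C\nu|D_0|^2,$$
$$\mathbb E\widetilde D_{N,I}^2\le C\frac{n_0^2+N/g^2}{(N+n_0)^2}|D_0|^2\le C\nu^2|D_0|^2\qquad(I\ne J).$$
The minor $D_{0,J}$ is the determinant of a Gaussian matrix whose columns are independent with covariance $\asymp I$. Hence $|D_{0,J}|\ge c|D_0|$ with probability at least $1-\eta/2$. Chebyshev's inequality and Lemma A.1 finish the proof. ∎

### Proof of Theorem 3.2

If the theorem fails, then for each $j$ there is an instance with $\alpha_1\le1/j$ and $\mathbb P(\rho/j\le d_N\le j\rho)<1-\eta$. It suffices to show that $\log(d_N/\rho)$ is tight along a subsequence.

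Rescale the columns of $\Phi_N$ to $y_N^1,\dots,y_N^K$, which preserves their span. With $\zeta_{1k}=1$, the Leibniz formula reads
$$\frac{D_I}{\Pi(I)}=\sum_{p:[K]\to I}\pm\,c_p\prod_k\zeta_{p(k),k},\qquad c_p\in[0,1],\quad\max_pc_p=1,$$
where the sum is over bijections. Different bijections give different monomials in the variables $\zeta_{ik}$ with $i\ge2$.

Pass to a subsequence on which all the $c_p$ converge and Lemma A.5 applies. Then $D_I/\Pi(I)$ converges in law to a non-zero polynomial in an absolutely continuous random vector. This limit is almost surely finite and non-zero. Hence $\log(|D_I|/\Pi(I))$ is tight for every $I$.

By Lemma A.2(a) and monotonicity of $\sigma$, the numbers $\sigma_{ik}$ are non-increasing in $i$. Consequently $\Pi(I)\le\Pi(J')\le\Pi(J)$ for all $I\ne J$. Lemma A.1 now shows that $\log(d_N/\rho)$ is tight. ∎

### Proof of Theorem 4.1

By Theorem 3.2, it suffices to bound $\rho$.

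*Lower bound.* Take a bijection attaining $\Pi(J)$, and let $k$ be the column assigned to row $K$. Reassign that column to row $K+1$. With $z=\mu_kg_{K+1}$, Lemma A.2(a) and (b) give
$$\rho\ge\frac{\sigma(z)}{\sigma((1-\theta)z)}\ge\frac{\sigma(z)^\theta}{\sqrt2}\ge\frac{(1+z^2N)^{-\theta/2}}{\sqrt2}\ge cN^{-\theta/2}.$$

*Upper bound.* Let $z_*=\mu_{K-1}g_{K+1}$ and $n_0=\lceil\sqrt N\rceil$. For $z\le z_*$, put $r=z/z_*\in[c,1]$. The stated schedule has
$$e^{-zT_n}\asymp\big((n+n_0)/(N+n_0)\big)^r .$$
The initial term of $\sigma(z)^2$ is therefore $\asymp N^{-r}$. The noise term is at most
$$CN^{-2r}\sum_{n\le N}(n+n_0)^{2r-2}\le CN^{-2r}\sum_{n\le N}n^{r-1}\le CN^{-r}.$$
Thus $\sigma(z)\asymp N^{-z/(2z_*)}$ for $z\le z_*$.

Some bijection attaining $\Pi(J')$ assigns column $K$ to row $1$. Indeed, $\sigma_{ik}$ is non-increasing in $k$, so exchanging two assignments to arrange this cannot decrease the product. In that bijection, row $K+1$ is assigned to a column $k\le K-1$. Reassigning this column to row $K$ gives
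$$\rho\le\frac{\sigma(\mu_kg_{K+1})}{\sigma(\mu_kg_K)}\le CN^{-\mu_k(g_{K+1}-g_K)/(2z_*)}\le CN^{-\theta\mu_1/(2\mu_{K-1})}.\qquad∎$$

### Proof of Theorem 4.2

Write $\mu_2=(1+\epsilon)\mu_1$. With probability at least $1-\eta/2$, uniformly in $M\ge2$,
$$1/C\le\mu_1<\mu_2\le C,\qquad\epsilon\ge c/\sqrt M .$$
For large $M$ this follows from $W\to I$, the inequality $\mu_2-\mu_1\ge2|W_{12}|$, and $\sqrt M\,W_{12}\Rightarrow N(0,1)$. For each of the finitely many remaining $M$, the eigenvalues are almost surely positive and distinct.

Condition on such heads. As in the proof of Theorem 3.2, it suffices to consider a sequence of instances with $h=\sum_n\alpha_n^2\to0$ and to show that $1/d_N$ is tight along a subsequence. The heads may vary along the sequence; Lemmas A.2(a)–(c) and A.3 are uniform over $\mu\in[1/C,C]$. We work with the truncated processes.

Let $\Delta_n=x_n^2-x_n^1$. The span contains $y_N^2-y_N^1=\sum_{i\ge2}\Delta_{N,i}U_i$, so
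$$d_N\ge c\,|\Delta_{N,3}|/|\Delta_N|.\tag{4}$$
Put
$$z_i=\mu_1g_i,\qquad q(T)=\min\{1,\epsilon(1+T)\},\qquad s_i=\sigma_q(z_i).$$
Since $s_3\ge\min\{1,\epsilon\}\,\sigma(z_3)\ge c(NM)^{-1/2}$, Lemma A.2(b) and $NM\le2^{1/\theta}$ give
$$s_3/s_2\ge s_3^\theta/\sqrt2\ge c.\tag{5}$$

*Step 1: the denominator of (4).* Define $f_i(T)=\mu_1e^{-\mu_1g_iT}-\mu_2e^{-\mu_2g_iT}$. Then $|f_i(T)|\le Cq(T)e^{-z_iT}$. Unrolling (3) for both columns and subtracting gives
$$\Delta_{N,i}=e^{-\mu_2g_iT_0}x^2_{0,i}-e^{-\mu_1g_iT_0}x^1_{0,i}+\sum_n\alpha_nf_i(T_n)\,\xi_{n,i}(x^1_{n-1})+\mathcal E_i.\tag{6}$$
By the Lipschitz properties of $\xi_n$ and $R_n$, the error $\mathcal E_i$ consists of two parts:

- a martingale with increments bounded by $C\alpha_ne^{-z_2T_n}|\Delta_{n-1}|$;
- a sum with terms bounded by $C\alpha_n^2e^{-z_2T_n}\big(q(T_n)+|\Delta_{n-1}|\big)$.

Let $Q=\max_{0\le n\le N}e^{-2z_2T_n}\mathbb E|\Delta_n|^2$, conditionally on the initialisation. Orthogonality of martingale increments and Cauchy–Schwarz give
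$$\mathbb E\mathcal E_i^2\le Ch(Q+s_2^2).$$
The other terms of (6) have second moment at most $Cs_2^2$.

Now apply the same decomposition to the first $n$ steps. The remaining times become $T_j-T_n$, and $q(T_j-T_n)\le q(T_j)$. Multiplying by $e^{-2z_2T_n}$ and maximising over $n$ yields $Q\le Cs_2^2+ChQ$. Hence $Q\le Cs_2^2$ for small $h$, and
$$|\Delta_N|=O_{\mathbb P}(s_2),\qquad\mathcal E_i=o_{\mathbb P}(s_2).\tag{7}$$

*Step 2: the numerator of (4).* By (5)–(7) and Lemma A.3(b),
$$\Delta_{N,3}=e^{-\mu_2g_3T_0}x^2_{0,3}-e^{-z_3T_0}x^1_{0,3}+\sum_n\alpha_nf_3(T_n)\xi_{n,3}(0)+o_{\mathbb P}(s_3).$$
We claim that
$$e^{-2z_3T_0}+\sum_n\alpha_n^2f_3(T_n)^2\ge cs_3^2.\tag{8}$$
Let $t_*=2/z_3$. If $T_0<t_*+2$, the first term is at least $c$ and $s_3\le1$, so (8) holds. Suppose instead that $T_0\ge t_*+2$.

For $T\ge t_*$ we have $(1+\epsilon)e^{-\epsilon z_3T}\le e^{-\epsilon z_3T/2}$. Therefore
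$$f_3(T)\ge\mu_1e^{-z_3T}\big(1-e^{-\epsilon z_3T/2}\big)\ge cq(T)e^{-z_3T}.$$
This accounts for all steps with $T_n\ge t_*$.

Let $\alpha_*$ be the largest step with $T_n<t_*$. Those steps contribute at most $C\alpha_*\min\{1,\epsilon\}^2$ to $s_3^2$. The steps with $T_n\in[t_*,t_*+2]$ come earlier, so each is at least $\alpha_*$. Their total size is at least $1$. They thus contribute at least $c\alpha_*\min\{1,\epsilon\}^2$ to the left side of (8), proving the claim.

By Lemma A.2(c) and the Lindeberg–Feller theorem, along a subsequence $\Delta_{N,3}/s_3$ converges in law to
$$b_1x^1_{0,3}+b_2x^2_{0,3}+N(0,v),$$
with independent summands. Inequality (8) gives $b_1^2+v>0$. Since $x^1_{0,3}$ has a density, this limit has no atom at zero. Combining this with (4), (5) and (7) shows that $1/d_N$ is tight. ∎

### Proof of Corollary 4.3

Choose $U_2,\dots,U_S$ orthonormal, so that $\operatorname{Cov}\xi_n(0)=(1-\gamma)^2I/S$. Under the stated limits, $e^{-zT_0}=o(\sqrt\alpha)$ and $\sigma(z)^2\sim\alpha/(2z)$.

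By Lemma A.4 and the Lindeberg–Feller theorem, the vectors $(y^k_N-\mathbf 1)/\sqrt\alpha$ converge jointly to centred Gaussians. Summing the geometric series in $\bar x_N$ gives the cross-covariances
$$\frac{(1-\gamma)^2}{\gamma}\,\Lambda_{kl}\,(I-P)^+ .$$
For shared data, $\Lambda_{kl}=\mu_k\mu_l/(\mu_k+\mu_l)$. This is the Gram matrix of the linearly independent functions $\mu_ke^{-\mu_kt}$ on $[0,\infty)$. For independent data, $\Lambda$ is the diagonal part of that matrix. In both cases $\Lambda$ is positive definite.

The representation is spanned by $y^1_N$, which tends to $\mathbf 1$, and by the differences $(y_N^k-y_N^1)/\sqrt\alpha$ for $k\ge2$. These differences have limiting covariance $\Lambda'\otimes(I-P)^+$ with $\Lambda'$ positive definite. An invertible change of basis among them gives independent $N(0,(I-P)^+)$ vectors and preserves the span. Together with $\mathbf 1$, these vectors are almost surely linearly independent, so the continuous mapping theorem applies. ∎
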